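\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sbpara}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Strongly Anchored Deliberation Has Distortion Exactly $\frac{1+\sqrt2}{2}$\\ in Every Euclidean Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential deliberation, random pairs of participants revise a shared outcome by Nash bargaining. Tu and Goel added an anchoring strength $\lambda\in[0,1)$ that pulls participants toward the current outcome. They showed that on an interval the worst-case stationary distortion is $\frac{1+\sqrt2}{2}\approx1.207$ for every $\lambda$. In the Euclidean plane and beyond, the only guarantee we know of is the bound of $3$ that Fain et al.\ proved for the unanchored process in general metrics.

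We prove that there is an absolute constant $\lambda_0<1$, which we do not compute, such that for all $\lambda\ge\lambda_0$ the worst-case stationary distortion in $\R^n$ is exactly $\frac{1+\sqrt2}{2}$ for every $n$. For $\lambda\le\frac14$ it is strictly larger, already in the plane. Anchoring therefore improves the worst case in every dimension above one, and strong anchoring removes the whole cost of dimension.

For all $\lambda$ and $n$, the process mixes in $1$-Wasserstein distance at a dimension-free rate and has stationary distortion at most $\min\{1+\frac1{\sqrt2},\frac{1+\sqrt2}{1+\lambda}\}$. In particular, the unanchored process has a better worst case than random dictatorship. The main tool is a four-point inequality. It also shows that in separable CAT(0) spaces, the worst-case long-run average distortion is at most $\frac{1+\sqrt2}{2}+O(1-\lambda)$ as $\lambda\to1$.
\end{abstract}

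\section{Introduction}

Sequential deliberation was proposed by Fain, Goel, Munagala and Sakshuwong~\cite{FGMS} for decisions that are too complex to put on a ballot. In each round, two random participants bargain over the current outcome and pass their agreement to the next pair. The organizer does not need to know the decision space. Quality is measured by distortion, the ratio of the expected social cost to the optimal social cost~\cite{PR}. On median graphs, the long-run distortion is at most
\[
\alpha:=\frac{1+\sqrt2}{2}.
\]

Tu and Goel~\cite{TG} observed that an existing draft also shapes what participants ask for, and they modeled this as anchoring. On an interval, they proved that stronger anchoring weakly lowers the stationary social cost and concentrates the outcome around a \emph{deliberative fixed point}. The worst case, however, stays at $\alpha$.

Both distortion bounds rest on the fact that bargaining returns the median of three points, so that the cost can be analyzed one cut at a time. This fails in the standard spatial model of politics, where there are several issues and distance is Euclidean. A generic triangle has no point on all three of its sides, and bargaining couples the coordinates. The constant $\alpha$ fails as well.

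\begin{example}
A town has $n$ projects and $n$ equally large groups. The ideal plan of group $i$ is the basis vector $e_i$. For large $n$, an unanchored round typically ends at a midpoint $(e_i+e_j)/2$, which serves two groups and ignores the rest. The distortion tends to $\sqrt{3/2}>\alpha$. With anchoring, each pair keeps most of the existing plan, so the compromises of many pairs accumulate. As anchoring grows, the outcome concentrates at the centroid, which is optimal.
\end{example}

We show that, for every population, sufficiently strong anchoring removes all distortion in excess of $\alpha$.

\subsection{The model}

We use the process of~\cite{TG} in $\R^n$. In round $t$, two bliss points $U,V$ are drawn independently from a population distribution $G$. The participants take the anchored stances
\[
\widetilde U=(1-\lambda)U+\lambda O_{t-1},\qquad \widetilde V=(1-\lambda)V+\lambda O_{t-1},
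\]
where $0\le\lambda<1$. The outcome $O_t$ is the result of bargaining from these stances with disagreement alternative $O_{t-1}$. The case $\lambda=0$ is the process of~\cite{FGMS}.

\subsection{Analytical assumptions}

We assume that $G$ has a finite first moment and is not a point mass. The norm $|\cdot|$ is Euclidean.

\sbpara{Nash bargaining.}
Consider stances $U_1,U_2$ and a disagreement alternative $x$. Put $a_i=|U_i-x|$ and $c=|U_1-U_2|$. Nash bargaining~\cite{Nash} selects the point $y$ that maximizes the product of the gains $a_i-|U_i-y|$, subject to both being nonnegative. The gains sum to at most $a_1+a_2-c$, with equality exactly on the segment $[U_1,U_2]$. The solution is therefore the point of this segment at which both gains equal $g=(a_1+a_2-c)/2$; compare~\cite[Section~5]{FGMS}. This point is
\begin{equation}\label{eq:B}
B(U_1,U_2,x)=\frac{U_1+U_2}{2}-\frac{a_1-a_2}{2}\,N,\qquad N=\frac{U_1-U_2}{c},
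\end{equation}
where $N$ is any unit vector if $c=0$. Anchoring is a dilation centered at $O_{t-1}$, so
\begin{equation}\label{eq:update}
O_t=\lambda O_{t-1}+(1-\lambda)B(U,V,O_{t-1}).
\end{equation}

\sbpara{Social cost and distortion.}
Let $\SC(x)=\E|U-x|$ and $\SC^*=\min_x\SC(x)$. The distortion of a random outcome $O$ is $\E[\SC(O)]/\SC^*$. We will see that~\eqref{eq:update} has a unique stationary distribution $\pi_{\lambda,G}$. With $O_\infty\sim\pi_{\lambda,G}$, define
\[
\Dist_n(\lambda)=\sup_{G\text{ on }\R^n}\frac{\E[\SC(O_\infty)]}{\SC^*}.
\]

\subsection{Results}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $\lambda_0<1$ such that
\[
\Dist_n(\lambda)=\frac{1+\sqrt2}{2}\qquad\text{for all }n\ge1\text{ and all }\lambda_0\le\lambda<1.
\]
In contrast, $\Dist_n(\lambda)>\frac{1+\sqrt2}{2}$ for all $n\ge2$ and all $0\le\lambda\le\frac14$.
\end{theorem}

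One fixed anchoring strength works for all populations in all dimensions. At that strength, $O(\log(1/\varepsilon))$ rounds from a random bliss point give distortion at most $\alpha+\varepsilon$ (Corollary~\ref{cor:finite}). The other results are as follows.

\sbpara{Convergence.}
In every dimension, the process contracts the $1$-Wasserstein distance by a factor $\frac{1+\lambda}{2}$. It has a unique deliberative fixed point $\theta_G$ (Theorem~\ref{thm:mix}).

\sbpara{Stationary distortion bounds.}
The fixed point always satisfies $\SC(\theta_G)\le\alpha\,\SC^*$. For all $n$ and $\lambda$,
\[
\Dist_n(\lambda)\le\min\Big\{1+\frac1{\sqrt2},\ \frac{1+\sqrt2}{1+\lambda}\Big\}
\]
(Theorem~\ref{thm:explicit}). In place of cuts, we use an inequality for the two participants, the current outcome, and an optimum $o$. At the fixed point, its expectation says that the pair $(\SC(\theta_G),|\theta_G-o|)/\SC^*$ lies in the disk with center $(\frac12,\frac12)$ and radius $\frac1{\sqrt2}$. The largest first coordinate in this disk is $\alpha$.

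\sbpara{Strong anchoring.}
Concentration around $\theta_G$ leaves an error term, which we must remove. If the distortion of $\theta_G$ is $\alpha-\gamma$ with $\gamma$ small, we show that the population is close to two clusters. For such populations, fluctuations around $\theta_G$ add only $O(\gamma\sqrt{1-\lambda})$ to the distortion, and the gap $\gamma$ absorbs this (Section~\ref{sec:strong}).

\sbpara{Weak anchoring.}
Three clusters in the plane give the second part of Theorem~\ref{thm:main}. We also show that $\Dist_n(0)>1.28$ for large $n$ (Theorem~\ref{thm:weak}).

\sbpara{Curved decision spaces.}
In separable CAT(0) spaces, the long-run average distortion for $0<\lambda<1$ is at most $\frac{1+\sqrt{1+\lambda}}{2\lambda}$, which tends to $\alpha$ as $\lambda\to1$ (Theorem~\ref{thm:cat}).

\subsection{Further related work}

\sbpara{Sequential deliberation and distortion.}
The closest works are~\cite{FGMS} and~\cite{TG}. For general metrics, the former proves a tight bound of $3$, which is worse than the bound of $2$ for choosing a random participant's bliss point. From the latter we take the model, the notion of a deliberative fixed point, the coupling with shared participants, and the two-cluster lower bound. Goyal et al.~\cite{GSSG} study bargaining for participatory budgeting with $\ell_1$ costs. Goel, Goyal and Munagala~\cite{GGM} and Munagala, Ye and Zhang~\cite{MYZ} study small groups that compare given candidates.

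\sbpara{Stochastic approximation.}
An organizer who knows the geometry can approach the optimum by imposing shrinking steps, as in iterative local voting~\cite{Garg} or proximal algorithms for medians~\cite{Bacak}. Here the step comes from the participants' behavior, and the fixed point is generally not optimal. Contraction on average is a standard route to ergodicity~\cite{DF}. Proving an exact bound by first describing the near-extremal instances is the stability method of extremal combinatorics~\cite{Sim}.

\sbpara{Four-point inequalities.}
Reshetnyak's quadruple inequality (see~\cite{Sturm}) plays the role of Cauchy--Schwarz in CAT(0) spaces. Sch\"otz~\cite{Schotz} develops variants of it for Fr\'echet means. It supplies a hypothesis of our Lemma~\ref{lem:four}.

\subsection{Notation}

We write $\eta=1-\lambda$. The drift is $b_G(x)=\E[B(U,V,x)]-x$, and a deliberative fixed point is a zero of $b_G$. The transition kernel is $K$, the $1$-Wasserstein distance is $W_1$, and $\|X\|_s=(\E|X|^s)^{1/s}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, which never depend on $n$, $G$ or $\lambda$. We often use the elementary bound
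\begin{equation}\label{eq:unit}
\Big|\frac{y}{|y|}-\frac{y'}{|y'|}\Big|\le\min\Big\{2,\ \frac{2|y-y'|}{|y'|}\Big\}\qquad(y'\ne0),
\end{equation}
where $y/|y|$ may be any unit vector if $y=0$. Proofs omitted from the text are in the appendix.

\section{Contraction analysis}

\begin{theorem}\label{thm:mix}
For all laws $\mu,\mu'$ on $\R^n$ with finite first moments,
$W_1(\mu K,\mu'K)\le\frac{1+\lambda}{2}W_1(\mu,\mu')$.
There is a unique stationary distribution $\pi_{\lambda,G}$ and a unique deliberative fixed point $\theta_G$, and
\[
\E|O_\infty-\theta_G|^2\le12\,\eta\,\SC(\theta_G)^2 .
\]
\end{theorem}

The coupling in~\cite{TG} uses the order of the line. Part (a) of the next lemma takes the place of that order.

\begin{lemma}\label{lem:B}
The bargaining map has the following properties.
\begin{enumerate}
\item[(a)] $|B(U_1,U_2,x)-B(U_1,U_2,y)|=\frac12|\psi(U_1)-\psi(U_2)|$, where $\psi(u)=|u-x|-|u-y|$.
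\item[(b)] $|B(U_1,U_2,x)-x|^2\le\frac14\big((a_1+a_2)^2-c^2\big)\le a_1a_2$.
\item[(c)] $|B(U_1,U_2,x)-B(U_1',U_2',x)|\le2\zeta$, where $\zeta=|U_1-U_1'|+|U_2-U_2'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from~\eqref{eq:B}. Part (b) is clear if $c=0$. Otherwise $B=\tau U_1+(1-\tau)U_2$ with $\tau=(a_2-g)/c$. Since $(a_1-g)+(a_2-g)=c$,
\begin{equation}\label{eq:stewart}
|B-x|^2=\tau a_1^2+(1-\tau)a_2^2-\tau(1-\tau)c^2=g^2+\frac{4g(a_1-g)(a_2-g)}{c}\le g(g+c).
\end{equation}
This is the first inequality, and the second follows from $c\ge|a_1-a_2|$. For (c), use~\eqref{eq:unit} and $|a_1'-a_2'|\le c'$ to get $|(a_1-a_2)N-(a_1'-a_2')N'|\le\zeta+c'|N-N'|\le3\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $J=B(U,V,x)-B(U,V,y)$. The variables $\psi(U),\psi(V)$ are i.i.d.\ and lie in an interval of length $2|x-y|$. Their variance is thus at most $|x-y|^2$, and each threshold separates them with probability at most $\frac12$. By Lemma~\ref{lem:B}(a),
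\begin{equation}\label{eq:J}
|J|\le|x-y|,\qquad \E|J|\le\tfrac12|x-y|,\qquad \E|J|^2\le\tfrac12|x-y|^2 .
\end{equation}
Using the same participants in two copies of the chain gives the $W_1$ contraction. Since $|B|\le|U|+|V|$, the kernel preserves finite first moments. Banach's theorem gives a stationary law to which the chain converges from every starting point, so this law is unique. The map $x\mapsto\E[B(U,V,x)]$ is a $\frac12$-contraction, so it has a unique fixed point $\theta=\theta_G$.

By~\eqref{eq:J} and Lemma~\ref{lem:B}(b), we have $|\E[B(U,V,x)]-\theta|\le\frac12|x-\theta|$ and
\[
\E|B(U,V,x)-\theta|^2\le\tfrac32\cdot\tfrac12|x-\theta|^2+3\,\SC(\theta)^2 .
\]
Expanding~\eqref{eq:update} gives $\E|O_{t+1}-\theta|^2\le(1-\frac\eta4)\E|O_t-\theta|^2+3\eta^2\SC(\theta)^2$. If $O_0=\theta$, the claimed bound holds for every $t$, and it passes to the weak limit.
\end{proof}

Taking expectations in~\eqref{eq:update} at stationarity also gives
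\begin{equation}\label{eq:zerodrift}
\E[b_G(O_\infty)]=0 .
\end{equation}

\section{Stationary distortion bounds}\label{sec:bounds}

\begin{theorem}\label{thm:explicit}
For every population $G$ on $\R^n$ and every $0\le\lambda<1$,
\[
\SC(\theta_G)\le\alpha\,\SC^*
\qquad\text{and}\qquad
\E[\SC(O_\infty)]\le\min\Big\{1+\frac1{\sqrt2},\ \frac{1+\sqrt2}{1+\lambda}\Big\}\SC^* .
\]
\end{theorem}

\subsection{The four-point inequality}

Fix a current outcome $x$, a comparison point $o$, and bliss points $U_1,U_2$. Put
\[
D=|x-o|,\quad a_i=|U_i-x|,\quad d_i=|U_i-o|,\quad c=|U_1-U_2|,
\]
and define
\[
w_i=\frac{D^2+a_i^2-d_i^2}{2},\qquad \tau=\frac12+\frac{a_2-a_1}{2c},
\]
with $\tau=\frac12$ if $c=0$. Then $w_i=\ip{U_i-x}{o-x}$. The progress of one bargain toward $o$ is therefore
\[
\ip{B(U_1,U_2,x)-x}{o-x}=\tau w_1+(1-\tau)w_2 .
\]
We bound it from below by a sum of products in which each factor involves at most one participant. The lemma is stated for numbers so that it can be reused in curved spaces. In $\R^n$, its last hypothesis follows from Cauchy--Schwarz.

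\begin{lemma}[Four-point inequality]\label{lem:four}
Suppose that the nonnegative triples $(D,a_1,d_1)$, $(D,a_2,d_2)$ and $(a_1,a_2,c)$ satisfy the triangle inequalities, and that $|w_2-w_1|\le cD$. Then
\[
\sigma:=\tau w_1+(1-\tau)w_2-\frac{D^2+a_1a_2}{2}+\frac{d_1(D+a_2)+d_2(D+a_1)}{4}\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
If $D=0$, then $\sigma=0$, so let $D>0$. Define $f_i,r_i,h_i\ge0$ by
\[
f_i+r_i=D,\qquad f_i+h_i=a_i,\qquad r_i+h_i=d_i .
\]
These are the Gromov products of the triangle $x,o,U_i$. We keep track of the slack for later use, in terms of $\omega_i=\frac{r_i}{D}\cdot\frac{h_i}{D+h_i}\in[0,1]$. Expansion gives
\begin{equation}\label{eq:w}
Da_i+w_i=2f_i(f_i+d_i),\qquad Da_i-w_i=2r_ih_i .
\end{equation}
Put
\[
\varphi=f_2-f_1,\quad \chi=h_2-h_1,\quad k=a_2-a_1=\chi+\varphi,\quad j=d_2-d_1=\chi-\varphi,\quad w=w_2-w_1 .
\]
The last two terms of $\sigma$ sum to $-f_1f_2+\frac12(h_1r_2+h_2r_1)$, and $w_i=f_i^2+f_id_i-r_ih_i$. Hence
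\begin{equation}\label{eq:sigma}
2\sigma=R-\frac{kw}{c},\qquad\text{where } R=f_1d_1+f_2d_2+k\varphi .
\end{equation}
If $k=0$, this reads $2\sigma=f_1d_1+f_2d_2$. By symmetry we may now assume $k>0$, so that $0<k\le c$.

\sbpara{Case 1: $w\le0$.}
By~\eqref{eq:w}, $w-\varphi(a_1+a_2)=j(f_2-r_1)$. Since $c\le a_1+a_2$,
\[
2\sigma\ge f_1d_1+f_2d_2-M,\qquad M=\frac{kj(f_2-r_1)}{a_1+a_2}.
\]
There are two ways for $M$ to be positive. If $j>0$ and $f_2>r_1$, then $M\le d_2(f_2-r_1)$. If $j<0$ and $f_2<r_1$, then $\varphi>0$, $k|j|=\varphi^2-\chi^2\le f_2^2$, and $r_1-f_2=r_2-f_1\le d_2$. In that case
\[
M\le f_2d_2\,\frac{f_2}{h_1+f_2}\le f_2d_2\,\frac{D}{h_1+D}.
\]
Whatever the sign of $M$, we obtain
\begin{equation}\label{eq:cases12}
2\sigma\ge f_1d_1+\omega_1f_2d_2 .
\end{equation}

\sbpara{Case 2: $w>0$ and $\varphi\le0$.}
Using $k\le c$, \eqref{eq:w}, and $d_2=d_1+k+2|\varphi|$,
\[
2\sigma\ge R-w=(3f_1-f_2)d_1+kr_1+2|\varphi|f_1\ge f_1d_1+\frac{r_1}{D}f_2d_2 .
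\]
So~\eqref{eq:cases12} holds again.

\sbpara{Case 3: $w>0$ and $\varphi>0$.}
The quantity $kw/c$ is at most $kD$ and at most $w$, hence at most their average. Therefore
\begin{align}
2\sigma&\ge R-kD=f_1h_1+f_2h_2+2f_1r_2-\chi(f_1+r_2),\label{eq:3i}\\
2\sigma&\ge R-\tfrac12(kD+w)=2f_1(h_1+r_2)+\varphi\chi .\label{eq:3ii}
\end{align}
The first bound is nonnegative if $\chi\le0$, and the second is nonnegative if $\chi>0$.
\end{proof}

We also need a second-moment companion, which is proved in Appendix~\ref{app:bounds}.

\begin{lemma}\label{lem:second}
In $\R^n$, $|B(U_1,U_2,x)-o|^2\le d_1d_2+f_1r_2+f_2r_1$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:explicit}}

Let $o$ be an optimum, scale so that $\SC^*=1$, and write $S=\SC(x)$ and $B=B(U_1,U_2,x)$. Average Lemmas~\ref{lem:four} and~\ref{lem:second} over independent $U_1,U_2\sim G$:
\begin{align}
\ip{b_G(x)}{o-x}&=\tfrac12(S^2+D^2-S-D)+\E\sigma,\label{eq:drift}\\
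\E|B-o|^2&\le1+\tfrac12\big(D^2-(S-1)^2\big).\label{eq:sec}
\end{align}

\sbpara{The fixed point.}
At $x=\theta_G$, Equation~\eqref{eq:drift} becomes
\begin{equation}\label{eq:disk}
\big(S-\tfrac12\big)^2+\big(D-\tfrac12\big)^2+2\,\E\sigma=\tfrac12 .
\end{equation}
Since $\sigma\ge0$, we get $S\le\alpha$.

\sbpara{The bound $\frac{1+\sqrt2}{1+\lambda}$.}
Let $x'=\lambda x+\eta B$. Then
\[
\E|x'-o|^2=\lambda^2D^2+2\lambda\eta\big(D^2-\ip{b_G(x)}{o-x}\big)+\eta^2\,\E|B-o|^2 .
\]
Substituting~\eqref{eq:drift} and~\eqref{eq:sec} and completing squares gives
\[
\E|x'-o|^2-D^2\le-\frac{1-\lambda^2}{2}\Big[\Big(S-\frac1{1+\lambda}\Big)^2+\Big(D-\frac\lambda{1+\lambda}\Big)^2-\frac2{(1+\lambda)^2}\Big].
\]
Average over $x\sim\pi_{\lambda,G}$, which has a finite second moment. The left side vanishes, so $\|S-\frac1{1+\lambda}\|_2\le\frac{\sqrt2}{1+\lambda}$. The bound follows.

\sbpara{The bound $1+\frac1{\sqrt2}$.}
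Let $u(U)=(U-o)/|U-o|$ for $U\ne o$. By first-order optimality of $o$, we can choose $u(o)$ in the unit ball so that $\E[u(U)]=0$. Put $s=\ip{u(U_1)}{u(U_2)}$. By Lemma~\ref{lem:B}(b),
\[
|B(U_1,U_2,o)-o|\le\sqrt{\frac{d_1d_2(1+s)}{2}}\le\frac{d_1+d_2}{2}\cdot\frac{1+s/2}{\sqrt2}.
\]
The right side has mean $1/\sqrt2$, because $\E[d_is]=0$. By Lemma~\ref{lem:B}(a), $|B-B(U_1,U_2,o)|=|r_1-r_2|\le r_1+r_2$, and $r_1+r_2$ has mean $D+1-S$. Hence
\[
\E|x'-o|\le\lambda D+\eta\,\E|B-o|\le D+\eta\big(1+\tfrac1{\sqrt2}-S\big).
\]
Averaging over $x\sim\pi_{\lambda,G}$ completes the proof. \qed

\subsection{Curved decision spaces}

CAT(0) spaces include trees, hyperbolic spaces, and their $\ell_2$ products with Euclidean spaces. Their geodesics are unique, so the model extends directly. The stance $\widetilde U$ is the point at fraction $\eta$ of the geodesic from $O_{t-1}$ to $U$. Nash bargaining selects the point of equal gains on the geodesic from $\widetilde U$ to $\widetilde V$. The next theorem is proved in Appendix~\ref{app:bounds}.

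\begin{theorem}\label{thm:cat}
Let $G$ have a finite first moment on a separable CAT(0) space, and let $0<\lambda<1$. From any fixed initial outcome,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[\SC(O_t)]\le\frac{1+\sqrt{1+\lambda}}{2\lambda}\,\inf_o\SC(o).
\]
\end{theorem}

\section{Strong anchoring}\label{sec:strong}

The first part of Theorem~\ref{thm:main} follows from two propositions. We measure displacement by $\Phi(s)=\min\{s,s^2\}$. Note that $\Phi(Cs)\le C^2\Phi(s)$ for $C\ge1$, and $\Phi(s+s')\le4\Phi(s)+4\Phi(s')$.

A \emph{two-cluster rounding} of $G$ is a measurable map $U\mapsto U^\circ\in\{z_0,z_1\}$ with $\Pr(U^\circ=z_1)\in[\frac15,\frac25]$. Its \emph{error} is $\E\,\Phi(|U-U^\circ|)$. We call $U^\circ$ the \emph{type} of $U$.

\begin{proposition}[Stability]\label{prop:stab}
There is an absolute constant $\gamma_0>0$ with the following property. If $\SC^*=1$ and $\gamma:=\alpha-\SC(\theta_G)\le\gamma_0$, then $G$ has a two-cluster rounding with $\frac15\le|z_1-z_0|\le21$ and error $O(\gamma)$.
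\end{proposition}

\begin{proposition}[Cost of fluctuations]\label{prop:fluct}
Suppose that $G$ has a two-cluster rounding with $|z_1-z_0|=1$ and error at most $\delta\le1$. If $\eta\le\frac1{170}$, then
\[
\big|\E[\SC(O_\infty)]-\SC(\theta_G)\big|\lesssim\delta\sqrt\eta .
\]
\end{proposition}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
Scale so that $\SC^*=1$. By Theorem~\ref{thm:explicit}, $\gamma=\alpha-\SC(\theta_G)\ge0$. Decrease $\gamma_0$, if needed, so that the rounding in Proposition~\ref{prop:stab} has error at most $1$ after rescaling to $|z_1-z_0|=1$. Let $\eta\le\frac1{170}$.

If $\gamma\le\gamma_0$, the two propositions give $\E[\SC(O_\infty)]\le\alpha-\gamma+C\gamma\sqrt\eta$ for an absolute constant $C$. If $\gamma>\gamma_0$, Theorem~\ref{thm:mix} gives $\E[\SC(O_\infty)]\le\alpha-\gamma_0+\alpha\sqrt{12\eta}$, because $\SC$ is $1$-Lipschitz. Both bounds are at most $\alpha$ once $\eta$ is below an absolute constant.

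Conversely, two clusters with masses $1/\sqrt2$ and $1-1/\sqrt2$ have distortion exactly $\alpha$ for every $\lambda$~\cite[Lemma~3.3]{TG}. This instance embeds in every $\R^n$.
\end{proof}

\begin{corollary}\label{cor:finite}
If $\lambda\ge\lambda_0$ and $O_0\sim G$, then $O_T$ has distortion at most $\alpha+\alpha\big(\frac{1+\lambda}2\big)^T$.
\end{corollary}

\begin{proof}
The independent coupling gives $W_1(G,\pi_{\lambda,G})\le\E[\SC(O_\infty)]\le\alpha\,\SC^*$. Apply Theorem~\ref{thm:mix} and the fact that $\SC$ is $1$-Lipschitz.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

We use the notation of Lemma~\ref{lem:four}, and drop the index for a single participant. The following quantitative form of that lemma is proved in Appendix~\ref{app:strong}.

\begin{lemma}\label{lem:rem}
For points in $\R^n$ with $D>0$:
\begin{enumerate}
\item[(a)] $8\sigma\ge\max\{\omega_1f_2d_2,\ \omega_2f_1d_1\}$;
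\item[(b)] if $f_1,f_2\le D/2$ and $c>0$, then $Dk^2/c\le4\sigma+8(f_1d_1+f_2d_2)$.
\end{enumerate}
\end{lemma}

Take $x=\theta_G$ and let $o$ be an optimum. We may assume $S\ge\frac65$. Then~\eqref{eq:disk} gives
\[
\tfrac25\le D\le\tfrac35,\qquad \E\sigma\le\tfrac12\gamma(\alpha+S-1)\le\gamma .
\]

\sbpara{Step 1: $\E[fd]\lesssim\gamma$.}
Since $|B-U_i|=a_i-g$, Equation~\eqref{eq:w} gives, for both $i$,
\[
\ip{B-x}{o-x}\ge w_i-D(a_i-g)=Dg-2r_ih_i .
\]
The left side has mean zero. Also $\E g\ge S-1$, because $c\le d_1+d_2$. By independence and Cauchy--Schwarz,
\[
D(S-1)\le2\,\E\min_i r_ih_i\le2\big(\E\sqrt{rh}\big)^2\le2D\,\E\omega\cdot\E[D+h]=D(S+1+D)\,\E\omega .
\]
Thus $\E\omega\ge\frac1{15}$, and Lemma~\ref{lem:rem}(a) yields $\E[fd]\le120\gamma$.

\sbpara{Step 2: the masses of the clusters.}
Call a participant \emph{far} if $f\le D/2$, and \emph{near} otherwise. Near participants have $f\ge\frac15$, and far participants have $d\ge r\ge\frac15$. Step 1 therefore gives
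\[
\E[d;\text{near}]\lesssim\gamma,\qquad \E[f;\text{far}]\lesssim\gamma .
\]
Using $r\le d$ for near participants and $r=D-f$ for far ones,
\[
\Pr(\text{far})=\frac{\E r}{D}+O(\gamma)=\frac12-\frac{S-1}{2D}+O(\gamma).
\]
The main term lies in $[0.24,0.34]$. So $\Pr(\text{far})\in[\frac15,\frac25]$ if $\gamma_0$ is small. We round near participants to $z_0=o$, at error $O(\gamma)$.

\sbpara{Step 3: the far participants form one cluster.}
Let $U^\flat=x-a(o-x)/D$. This is the point at distance $a$ from $x$ on the ray pointing away from $o$. For far $U$, Equation~\eqref{eq:w} and $f\le d$ give
\[
|U-U^\flat|^2=\frac{2a(Da+w)}{D}\le\frac{8afd}{D},
\]
where $w=\ip{U-x}{o-x}$. Let $\mathcal A$ be the set of far points with $a\le20$. By Markov's inequality, $G(\mathcal A)\ge\frac1{10}$.

Let $U_1$ be far and $U_2\in\mathcal A$, with $c>0$. If $|k|\ge c/2$, then $\Phi(c)\le c\le4k^2/c$, and Lemma~\ref{lem:rem}(b) applies. Otherwise $|k|<c/2\le(a_1+a_2)/2$, so $a_1\le3a_2\le60$. Since $|U_1^\flat-U_2^\flat|=|k|$, we then have $c\le2|U_1-U_1^\flat|+2|U_2-U_2^\flat|$, and so $c^2\lesssim f_1d_1+f_2d_2$. In both cases,
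\[
\Phi(|U_1-U_2|)\lesssim\sigma+f_1d_1+f_2d_2 .
\]
By averaging, some $z_1\in\mathcal A$ has $\E[\Phi(|U-z_1|);\text{far}]\lesssim\gamma$. It satisfies $\frac15\le|z_1-o|\le21$. We round far participants to $z_1$. \qed

\subsection{Proof of Proposition~\ref{prop:fluct}}

For two exact clusters, the social cost and the drift are both affine on the segment between them. By~\eqref{eq:zerodrift}, fluctuations then cost nothing. We show that this cancellation survives perturbation.

Write $\theta=\theta_G$, $e=z_1-z_0$, $q=\Pr(U^\circ=z_1)$, $p=1-q$, $\varrho=p^2+q^2$, and $m=q^2/\varrho\in[\frac1{17},\frac4{13}]$.

\sbpara{Step 1: aligning the fixed points.}
On the segment $[z_0,z_1]$, the rounded population has drift $b^\circ(z)=-\varrho(z-\theta^\circ)$, where $\theta^\circ=z_0+me$. By~\eqref{eq:J} and Lemma~\ref{lem:B}(c),
\[
|\theta-\theta^\circ|\le2|b_G(\theta^\circ)|\le8\,\E|U-U^\circ|\lesssim\sqrt\delta .
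\]
Translate both $z_0$ and $z_1$ by $\theta-\theta^\circ$. From now on $\theta^\circ=\theta$, and $\zeta_U=|U-U^\circ|$ satisfies $\E\Phi(\zeta_U)\lesssim\delta$. The same bound holds conditionally on either type.

For $z\in[z_0,z_1]$, let $\xi=B(U,V,z)-B(U^\circ,V^\circ,z)$. We claim that
\begin{equation}\label{eq:xi}
\E\big[|\xi|^2\mid U^\circ,V^\circ\big]\lesssim\delta .
\end{equation}
If $\zeta_U,\zeta_V\le1$, Lemma~\ref{lem:B}(c) gives $|\xi|^2\lesssim\zeta_U^2+\zeta_V^2$. Otherwise, Lemma~\ref{lem:B}(b) gives $|\xi|^2\lesssim(1+\zeta_U)(1+\zeta_V)$. In both cases $|\xi|^2\lesssim\Phi(\zeta_U)+\Phi(\zeta_V)+\Phi(\zeta_U)\Phi(\zeta_V)$. Conditional independence proves~\eqref{eq:xi}.

\sbpara{Step 2: the rounded chain avoids the clusters.}
On the segment, the rounded chain stays put when the types differ. Otherwise it moves a fraction $\eta$ toward the common type. Its stationary law is therefore that of $Z=z_0+Ye$, where
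\begin{equation}\label{eq:Y}
Y=\eta\sum_{i\ge0}\lambda^iA_i,\qquad A_i\text{ i.i.d.\ Bernoulli}(m).
\end{equation}
For $z$ on the open segment, let $\nu(z)=\min\{|z-z_0|,|z-z_1|\}$. We claim that
\begin{equation}\label{eq:moments}
\|Z-\theta\|_4\lesssim\sqrt\eta,\qquad \|1/\nu(Z)\|_4\lesssim1 .
\end{equation}
The first bound follows by expanding the fourth moment, since $\sum_i\eta^2\lambda^{2i}\le\eta$. For the second, note that for $v\ge0$ and $\lambda\ge\frac12$,
\[
1-\exp(-v)\ge\frac{v}{1+v}\ge\frac{\log(1+v)-\log(1+\lambda v)}{2\eta}.
\]
Apply this with $v=s\eta\lambda^i$, where $s\ge0$, and telescope:
\[
\E\exp(-sY)\le\exp\Big(-m\sum_i\big(1-\exp(-s\eta\lambda^i)\big)\Big)\le(1+s\eta)^{-m/(2\eta)}\le\Big(1+\frac{s}{170}\Big)^{-5}.
\]
The last step uses $m\ge\frac1{17}$, $\eta\le\frac1{170}$, and the fact that $\eta^{-1}\log(1+s\eta)$ is nonincreasing in $\eta$. Hence $\E Y^{-4}=\frac16\int_0^\infty s^3\,\E\exp(-sY)\,ds\lesssim1$. The same argument applies to $1-Y$.

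\sbpara{Step 3: a corrected social cost.}
Define
\[
F(y)=\SC(y)+\frac{p-q}{\varrho}\ip{b_G(y)}{e},\qquad \beta(z)=b_G(z)-b^\circ(z).
\]
Then $F$ is Lipschitz and $F(\theta)=\SC(\theta)$. By~\eqref{eq:zerodrift}, $\E[F(O_\infty)]=\E[\SC(O_\infty)]$. We claim that, for $z$ on the open segment and any $y\in\R^n$,
\begin{align}
|\beta(z)|&\lesssim\sqrt\delta\,|z-\theta|/\nu(z),\label{eq:beta}\\
|F(z)-F(\theta)|&\lesssim\delta\,|z-\theta|/\nu(z)^2,\label{eq:along}\\
|F(y)-F(z)|&\lesssim\big(\sqrt\delta+|y-z|\big)|y-z|/\nu(z).\label{eq:across}
\end{align}

Let $s_U=1$ if $U^\circ=z_1$, and $s_U=-1$ otherwise. Put $\epsilon_U(y)=\frac{U-y}{|U-y|}-s_Ue$, with $\epsilon_U(y)=0$ if $U=y$. Since $s_Ue$ is the direction of $U^\circ-z$, Equation~\eqref{eq:unit} gives
\begin{equation}\label{eq:eps}
\E|\epsilon_U(y)|^2\lesssim\frac{\delta+|y-z|^2}{\nu(z)^2}.
\end{equation}
Let $N=(U-V)/|U-V|$ and $\bar N=\E[N\mid U^\circ=z_1,V^\circ=z_0]$. Under the same conditioning, \eqref{eq:unit} gives $\E|N-e|^2\lesssim\delta$. Thus
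\[
|\bar N-e|\lesssim\sqrt\delta,\qquad 0\le1-\ip{\bar N}{e}\lesssim\delta .
\]
Now differentiate $\SC$ and~\eqref{eq:B} along a line with unit direction $v$. At almost every point of the line,
\begin{align*}
\partial_v\SC&=(p-q)\ip ev-\E\ip{\epsilon_U}{v},\\
\partial_vb_G&=2pq\,\bar N\ip ev-v+\tfrac12\E\big[N\ip{\epsilon_U-\epsilon_V}{v}\big].
\end{align*}
Since $1-2pq=\varrho$, the leading terms cancel:
\[
|\partial_vF|\lesssim\delta+\E|\ip{\epsilon_U}{v}|,\qquad\text{and on the segment}\quad |\partial_e\beta|\lesssim\sqrt\delta+\E|\epsilon_U| .
\]
Integrating the first bound from $z$ to $y$ and using~\eqref{eq:eps} proves~\eqref{eq:across}. Between $\theta$ and $z$ we have $\nu\gtrsim\nu(z)$, so $\E|\epsilon_U|^2\lesssim\delta/\nu(z)^2$ there. Since $\beta(\theta)=0$, this proves~\eqref{eq:beta}. It also proves~\eqref{eq:along}, because $|\ip{\epsilon_U}{e}|=\frac12|\epsilon_U|^2$.

\sbpara{Step 4: coupling the two chains.}
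Let $Z_t$ be the stationary rounded chain, driven by $(U_t^\circ,V_t^\circ)$. Let $X_t$ be the original chain, driven by $(U_t,V_t)$, with $X_0=Z_0$. The difference $\Delta_t=X_t-Z_t$ satisfies
\[
\Delta_{t+1}=\lambda\Delta_t+\eta J_t+\eta\xi_t,
\]
where $J_t=B(U_t,V_t,X_t)-B(U_t,V_t,Z_t)$ and $\xi_t=B(U_t,V_t,Z_t)-B(U_t^\circ,V_t^\circ,Z_t)$.

Given the past, $\xi_t$ has mean $\beta(Z_t)$. By~\eqref{eq:J} and~\eqref{eq:xi},
\begin{align*}
\E\big[|\Delta_{t+1}|^2\mid\text{past}\big]
&\le(1-\eta+8\eta^2)|\Delta_t|^2+2\eta|\Delta_t||\beta(Z_t)|+O(\eta^2\delta)\\
&\le(1-\tfrac\eta4)|\Delta_t|^2+2\eta|\beta(Z_t)|^2+O(\eta^2\delta).
\end{align*}
Equations~\eqref{eq:beta} and~\eqref{eq:moments}, with Cauchy--Schwarz, give $\E|\beta(Z_t)|^2\lesssim\delta\eta$. Hence, for all $t$,
\begin{equation}\label{eq:D1}
\|\Delta_t\|_2\lesssim\sqrt{\delta\eta}.
\end{equation}

We also need to control $\Delta_t$ when $Z_t$ is close to a cluster. Let $\mathcal T$ be the $\sigma$-field generated by $Z_0$ and all the types. It determines every $Z_t$. Given $\mathcal T$, the participants are independent, and each has the law $G$ conditioned on its type.

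Let $I_t$ be the indicator of $U_t^\circ=V_t^\circ$. If $I_t=1$, then $U_t,V_t$ are conditionally i.i.d., so the last bound in~\eqref{eq:J} applies conditionally. If $I_t=0$, we use $|J_t|\le|\Delta_t|$. By Minkowski's inequality and~\eqref{eq:xi}, the quantity $L_t=\E[|\Delta_t|^2\mid\mathcal T]^{1/2}$ satisfies
\[
L_{t+1}\le(1-\tfrac\eta4I_t)L_t+O(\eta\sqrt\delta).
\]
Thus $L_t\lesssim\sqrt\delta\,\Lambda_t$, where $\Lambda_0=0$ and $\Lambda_{t+1}=(1-\frac\eta4I_t)\Lambda_t+\eta$. The variable $I_t$ is independent of $\Lambda_t$, and $\Pr(I_t=1)\ge\frac12$. So $\|\Lambda_{t+1}\|_4\le(1-\frac\eta{32})\|\Lambda_t\|_4+\eta$, which gives $\|\Lambda_t\|_4\le32$. By~\eqref{eq:moments},
\begin{equation}\label{eq:D2}
\|\Delta_t/\nu(Z_t)\|_2=\|L_t/\nu(Z_t)\|_2\lesssim\sqrt\delta\,\|\Lambda_t\|_4\,\|1/\nu(Z_t)\|_4\lesssim\sqrt\delta .
\end{equation}

\sbpara{Step 5: conclusion.}
Apply Cauchy--Schwarz to~\eqref{eq:across} and~\eqref{eq:along}, and use~\eqref{eq:moments}, \eqref{eq:D1} and~\eqref{eq:D2}:
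\begin{align*}
\E|F(X_t)-F(Z_t)|&\lesssim\big(\sqrt\delta\,\|1/\nu(Z_t)\|_2+\|\Delta_t/\nu(Z_t)\|_2\big)\|\Delta_t\|_2\lesssim\delta\sqrt\eta,\\
\E|F(Z_t)-F(\theta)|&\lesssim\delta\,\|Z_t-\theta\|_2\,\|1/\nu(Z_t)\|_4^2\lesssim\delta\sqrt\eta .
\end{align*}
As $t\to\infty$, Theorem~\ref{thm:mix} gives $\E[F(X_t)]\to\E[F(O_\infty)]=\E[\SC(O_\infty)]$. Since $F(\theta)=\SC(\theta)$, the proposition follows. \qed

\section{Weak anchoring}

When $\lambda$ is small, the outcome often comes very close to a cluster, and the negative-moment bound in~\eqref{eq:moments} fails. We use this to prove the second part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:weak}
If $n\ge2$ and $0\le\lambda\le\frac14$, then $\Dist_n(\lambda)>\alpha$. Moreover, $\Dist_n(0)>1.28$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
It suffices to prove the first claim in the plane. Let $p=1/\sqrt2$ and $q=1-p$, so that $p^2=\frac12$ and $pq=\alpha-1$. Let $G_s$ have mass $p$ at the origin and mass $q/2$ at each of $(1,\pm s)$. Put $c=\sqrt{1+s^2}$. Then $\SC^*\le\SC(0)=qc$.

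The stationary law is supported on the convex hull of these points. For $x$ in the hull, let $\bar a$ be its average distance to $(1,\pm s)$. Then $\SC(x)=p|x|+q\bar a$, and the first coordinate of the drift is
\[
b_1(x)=q^2+pq\,\frac{|x|+c-\bar a}{c}-x_1 .
\]
For $s>0$, convexity gives
\[
\bar a\ge\sqrt{(1-x_1)^2+s^2}\ge1-x_1+\frac{s^2}{2(1-x_1)+s}.
\]
Together with $|x|\ge x_1$, this yields
\begin{align*}
\SC(x)+p\,b_1(x)&=p(|x|-x_1)+q\Big[\alpha-\frac12+\frac{|x|}{2c}+\Big(1-\frac1{2c}\Big)\bar a\Big]\\
&\ge q\Big[\alpha+\Big(1-\frac1c\Big)\Big(\frac12-x_1\Big)+\frac{s^2/2}{2(1-x_1)+s}\Big].
\end{align*}
By Theorem~\ref{thm:mix} and Lemma~\ref{lem:B}(c), the distance $W=W_1(\pi_{\lambda,G_s},\pi_{\lambda,G_0})$ satisfies $W\le(1-\frac\eta2)W+4\eta s$, so $W\le8s$. As $s\to0$, the first coordinate of $O_\infty$ therefore converges in law to the variable $Y$ of~\eqref{eq:Y}, with $m=q^2/(p^2+q^2)=\frac{2-\sqrt2}{4}$. By~\eqref{eq:zerodrift} and Fatou's lemma,
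\[
\liminf_{s\to0}\frac{\E[\SC(O_\infty)]-\alpha qc}{qs^2/2}\ge\frac12-m-\alpha+\frac H2=\frac H2-(1-m),\qquad H=\E\Big[\frac1{1-Y}\Big].
\]
If $\lambda=0$, then $H=\infty$. If $\lambda>0$, conditioning on $A_0$ gives $H\ge\frac m\lambda H+(1-m)$. Since $m/\lambda\ge4m>\frac12$, either $H=\infty$ or $H>2(1-m)$. So the distortion of $G_s$ exceeds $\alpha$ for small $s$.

For the second claim, let $\lambda=0$. Put mass $\frac13$ at the origin and mass $\frac2{3n}$ at each $e_i$. An outcome of norm $\ell\le1$ with at most two nonzero coordinates has social cost $\big(\frac\ell2+\sqrt{1+\ell^2}+o(1)\big)\SC(0)$ as $n\to\infty$.

With probability $\frac49-o(1)$, the last pair consists of distinct basis vectors that are orthogonal to the previous outcome. The outcome is then their midpoint, with $\ell=1/\sqrt2$. With probability $(\frac49)^2-o(1)$, the previous outcome is such a midpoint, and the last pair consists of the origin and a new basis vector. Then $\ell=\frac12(1+\sqrt{1/2}-\sqrt{3/2})$.

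For large $n$, the ratios $\SC(O_\infty)/\SC^*$ on these disjoint events exceed $1.578$ and $1.149$. Elsewhere the ratio is at least $1$. The distortion is thus at least $1+\frac49(0.578)+\frac{16}{81}(0.149)-o(1)>1.28$.
\end{proof}

\section{Conclusion}

On an interval, anchoring leaves the worst case of sequential deliberation unchanged. In every higher Euclidean dimension, strong anchoring strictly improves it and restores exactly the one-dimensional constant. Two questions remain open. First, we have not determined the smallest valid $\lambda_0$: it exceeds $\frac14$, and our argument yields only a value close to $1$. Second, the exact worst case under weak anchoring is unknown. At $\lambda=0$, its supremum over dimensions lies between $1.28$ and $1+1/\sqrt2<1.71$.

\appendix

\section{Omitted proofs from Section~\ref{sec:bounds}}\label{app:bounds}

\subsection{Proof of Lemma~\ref{lem:second}}

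The claim is clear if $c=0$. Otherwise assume $k\ge0$ by symmetry, and put $Q=(d_1+d_2-c)/c\ge0$. Expanding $|B-o|^2=\tau d_1^2+(1-\tau)d_2^2-\tau(1-\tau)c^2$ gives
\[
|B-o|^2-d_1d_2=\varphi^2-\frac{c^2-j^2}{4}-\frac{kjQ}{2}.
\]
We have $c\ge|j|$ and $f_1r_2+f_2r_1=\varphi^2+f_1r_1+f_2r_2$. It therefore suffices to show that $k|j|Q/2\le f_1r_1+f_2r_2$ when $k>0>j$.

In that case $k+|j|=2\varphi$. Since $a_1+a_2=d_1+d_2+2(f_1-r_2)$,
\[
2cD\ge2w=k(a_1+a_2)+|j|(d_1+d_2)=2\varphi(d_1+d_2)+2k(f_1-r_2).
\]
Using $D-\varphi=f_1+r_2$ and $k\le c$, we get $\varphi Q\le2(f_1+r_2)$. Finally, $k|j|\le\varphi^2$ and $\varphi\le\min\{r_1,f_2\}$. So $k|j|Q/2\le\varphi(f_1+r_2)\le f_1r_1+f_2r_2$. \qed

\subsection{Proof of Theorem~\ref{thm:cat}}

Write $|yz|$ for distance. We use two standard facts about CAT(0) spaces~\cite[Section~2]{Sturm}. If $y_s$ lies at fraction $s$ of the geodesic from $y_0$ to $y_1$, then
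\begin{equation}\label{eq:cat}
|y_so|^2\le(1-s)|y_0o|^2+s|y_1o|^2-s(1-s)|y_0y_1|^2 .
\end{equation}
Also, any four points satisfy the quadruple inequality
\begin{equation}\label{eq:quad}
\big|\,|yo|^2-|yx|^2-|y'o|^2+|y'x|^2\big|\le2\,|yy'|\,|xo| .
\end{equation}

Fix $o$ and the current outcome $x$. Let $D=|xo|$, $a_i=|U_ix|$ and $d_i=|U_io|$. Put $c=|\widetilde U_1\widetilde U_2|/\eta$, and define $\hat d_i\ge0$ by
\[
|\widetilde U_io|^2=\lambda D^2+\eta\hat d_i^{\,2}-\lambda\eta a_i^2 .
\]
The bound $|\widetilde U_io|\ge|D-\eta a_i|$ shows that $\hat d_i$ is well defined and at least $|D-a_i|$. By~\eqref{eq:cat}, $\hat d_i\le d_i\le D+a_i$. With $w_i=(D^2+a_i^2-\hat d_i^{\,2})/2$, we have
\[
|\widetilde U_io|^2=D^2+\eta^2a_i^2-2\eta w_i .
\]
Hence~\eqref{eq:quad} gives $|w_2-w_1|\le cD$. The triple $(a_1,a_2,c)$ satisfies the triangle inequalities, because it is a multiple of the side lengths of $x,\widetilde U_1,\widetilde U_2$. So Lemma~\ref{lem:four} applies with $\hat d_i$ in place of $d_i$.

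The next outcome $x'$ lies at fraction $1-\tau$ from $\widetilde U_1$ to $\widetilde U_2$. Use~\eqref{eq:cat}, and then Lemma~\ref{lem:four}, the bound $\hat d_i\le d_i$, and the computation~\eqref{eq:stewart}:
\begin{align*}
|x'o|^2&\le D^2-2\eta\big(\tau w_1+(1-\tau)w_2\big)+\eta^2\big(\tau a_1^2+(1-\tau)a_2^2-\tau(1-\tau)c^2\big)\\
&\le D^2-\eta\Big(D^2+\lambda a_1a_2-\frac{d_1(D+a_2)+d_2(D+a_1)}2\Big).
\end{align*}
Write $S=\SC(x)$ and $S_o=\SC(o)$. Since $D^2-S_oD\ge-S_o^2/4$, taking expectations gives
\[
\E|x'o|^2\le D^2-\eta\big(\lambda S^2-S_oS-S_o^2/4\big).
\]
In particular, $\E|O_to|^2$ is finite for every $t$. Sum over $t<T$ and apply Jensen's inequality. The average $\bar S=\frac1T\sum_{t<T}\E[\SC(O_t)]$ satisfies
\[
\lambda\bar S^2-S_o\bar S-\frac{S_o^2}{4}\le\frac{|O_0o|^2}{\eta T}.
\]
Let $T\to\infty$, solve the quadratic inequality, and take the infimum over $o$. \qed

\section{Omitted proof from Section~\ref{sec:strong}}\label{app:strong}

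\subsection{Proof of Lemma~\ref{lem:rem}}

Both claims are symmetric in the two participants, and both are clear if $k=0$. Assume $k>0$.

\sbpara{Part (a).}
Cases 1 and 2 of Lemma~\ref{lem:four} are covered by~\eqref{eq:cases12}, so consider Case 3. Equations~\eqref{eq:3i} and~\eqref{eq:3ii} give $2\sigma\ge f_1(h_1+r_2)$. This is at least $\omega_2f_1d_1$, because $\omega_2d_1\le h_1+r_1r_2/D$. It remains to bound $\omega_1f_2d_2$.

Suppose first that $\chi\le0$. By~\eqref{eq:3i}, $2\sigma\ge f_2h_2+(h_1-h_2)r_2$. The right side is at least $f_2h_2$ and at least $f_2r_2h_1/D$. Since $\omega_1\le\min\{1,h_1/D\}$, we get $\omega_1f_2d_2\le4\sigma$.

Suppose next that $\chi>0$ and $r_2\le r_1/2$. Then $\varphi\ge r_1/2$, so~\eqref{eq:3ii} gives $r_1\chi\le4\sigma$. By~\eqref{eq:3i}, $f_2h_2\le2\sigma+D\chi$. Since $h_1\le h_2$ and $d_2\le D+h_2$,
\[
\omega_1f_2d_2\le\frac{r_1}{D}f_2h_2\le6\sigma .
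\]

Finally, suppose that $\chi>0$ and $r_2>r_1/2$, so that $\omega_2\ge\omega_1/2$. The function $\Gamma(y)=D|y-x|+\ip{y-x}{o-x}$ is convex. Its gradient at $U_2$ has norm $2D\kappa$, where by~\eqref{eq:w}
\[
\kappa^2=\frac{Da_2+w_2}{2Da_2}=1-\frac{r_2h_2}{Da_2}\le1-\omega_2 .
\]
Therefore $kD+w=\Gamma(U_2)-\Gamma(U_1)\le2D\kappa c$. The identity in~\eqref{eq:3ii} shows that $kD+w\le2R$. Hence
\[
\frac{kw}{c}\le\frac{(kD+w)^2}{4Dc}\le\kappa R .
\]
By~\eqref{eq:sigma}, $2\sigma\ge(1-\kappa)R\ge\frac12\omega_2f_2d_2\ge\frac14\omega_1f_2d_2$.

\sbpara{Part (b).}
Since $c\le2a_1+k$, we have $R\ge-kf_1\ge-\frac kc(2a_1+k)f_1$. Substitute this and~\eqref{eq:w} into~\eqref{eq:sigma}:
\[
2\sigma\ge\frac kc\Big[k(D-f_1)+2f_1(f_1+d_1-a_1)-2f_2(f_2+d_2)\Big]\ge\frac{r_1k^2}{c}-2f_2(f_2+d_2).
\]
The last step uses $f_1+d_1-a_1=r_1\ge0$ and $k\le c$. The hypothesis gives $r_1\ge D/2$ and $f_2\le d_2$, and the claim follows. \qed

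\end{document}
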